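# Characterizing order-completeness: chains, nets and compact images

Claude

*Autonomous unpublished manuscript*

**Abstract** A subset of a preordered set is order-complete if it contains a lower bound of each of its decreasing nets, and order-totally-complete if it contains a lower bound of each of its chains. We ask when the second condition, introduced by Flores-Bazán, Hernández and Novo, is really more general than the first. We show that the order-complete sets are exactly the images of compact Hausdorff spaces under decreasingly lower bounded maps. The two conditions agree for all convex cones of a real vector space if and only if the space is finite dimensional. For a closed convex cone in a locally convex space, they agree if and only if order-completeness can be tested on sequences. The assertion that they agree for all closed convex cones of a Banach space exactly when the space is separable is true under Martin's Maximum and false under the Continuum Hypothesis. Finally, they agree on the images of all continuous convex problems posed on closed convex subsets of a Banach space, with closed ordering cones, if and only if that space has Corson's property (C).

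**Keywords** Efficiency · Order-completeness · Vector optimization · Biorthogonal systems · Property (C)

**Mathematics Subject Classification** 90C29 · 90C48 · 06A06 · 46B26 · 46B40

## 1 Introduction

The hypotheses under which a set is known to have efficient points have been weakened in several steps. Hartley [7] worked with cone-compact sets, Corley [1] with cone-semicompact sets, and Luc [8] with cone-complete sets, which are defined through decreasing nets. Many such conditions are compared by Sonntag and Zălinescu [15]. Flores-Bazán, Hernández and Novo [4] carried Luc's notion over to arbitrary preordered sets under the name of order-completeness. They also introduced order-total-completeness, in which nets are replaced by chains, and observed that it amounts to property (Z) of Ng and Zheng [12].

Every order-complete set is order-totally-complete, and either notion can be used in the characterizations of efficiency and of the domination property given in [4, Theorems 3.4 and 4.2]. Whether the two classes of sets differ is not examined there. This suggests the following question: *in which spaces, and for which problems, is every order-totally-complete set order-complete?*

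The closest results known to us do not decide it. If infima are required in place of lower bounds, chains and nets always give the same notion [10], but the proof depends on the existence of infima. Durea and Florea [3] separated the sequential form of cone-compactness from the usual one in a nonseparable space. Their set has no efficient point, whereas a set separating chains from nets must have the domination property.

Our purpose is to answer the question by means of necessary and sufficient conditions. The central one, Theorem 5.1, says that for a closed convex cone in a locally convex space, chains can replace nets only when sequences already can.

The paper is organized as follows. Section 2 contains the definitions and a first example. In Sect. 3 we prove the converse of the Weierstrass-type theorem [4, Theorem 5.8]. Thus our question also asks when order-total-completeness reaches sets that this theorem cannot reach, whatever compact decision space is chosen. Section 4 treats arbitrary convex cones, for which the dividing line is finite dimension. Section 5 treats closed cones, with consequences for Banach lattices and Banach spaces. In Sect. 6 we turn to convex problems with closed cones, where the dividing line is property (C) of the decision space. Axioms beyond ZFC are used only in Corollary 5.4.

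## 2 Preliminaries and basic definitions

Throughout, $E$ is a nonempty set with a reflexive and transitive relation $\preccurlyeq$, and $A\subseteq E$ is nonempty. As in [4], we write

$$L_x=\{y\in E: y\preccurlyeq x\},\qquad S_x=\{y\in E: x\preccurlyeq y\},$$

and $x\sim y$ when $x\preccurlyeq y\preccurlyeq x$. The set of efficient points is $\operatorname{Min}A=\{a\in A: A\cap L_a\subseteq S_a\}$. A set $B$ *minorizes* $A$ if every point of $A$ lies above some point of $B$, and $A$ has the *domination property* if $\operatorname{Min}A$ minorizes $A$.

A nonempty set $D$ is *directed* if any two of its points have a common lower bound in $D$. The directed sets are the ranges of the decreasing nets. Every countable subset of a directed set $D$ is minorized by a decreasing sequence in $D$.

Vector spaces are real. A convex cone $K$ contains $0$ and induces the relation $x\preccurlyeq y\iff y-x\in K$. It is *pointed* if $K\cap(-K)=\{0\}$. The first uncountable ordinal is denoted by $\omega_1$.

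Parts (a) and (b) of the next definition restate [4, Definitions 2.2(a) and 2.5(a)].

**Definition 2.1**

(a) *$A$ is order-totally-complete if every chain in $A$ has a lower bound in $A$.*

(b) *$A$ is order-complete if every directed subset of $A$ has a lower bound in $A$.*

(c) *$A$ is sequentially order-complete if every decreasing sequence in $A$ has a lower bound in $A$.*

Clearly (b) implies (a), and (a) implies (c). Order-totally-complete sets have the domination property [4, Sect. 4]. For a closed cone $K$, order-completeness is Luc's $K$-completeness.

**Definition 2.2** *We call $E$ order-Lindelöf if every directed set $D\subseteq E$ has a countable subset with the same lower bounds in $E$ as $D$.*

The following lemma produces sets which satisfy (a) but not (b).

**Lemma 2.3** *Let $D\subseteq E$ be directed and let $U\subseteq E$ consist of pairwise incomparable points. Suppose that every chain in $D$ has a lower bound in $U$, while $D$ has none in $U$. Then $D\cup U$ is order-totally-complete and is not order-complete.*

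*Proof* Let $C\subseteq D\cup U$ be a chain and let $u\in U$ be a lower bound of $C\cap D$. The chain contains at most one point $v$ of $U$. If it contains none, or if $v$ lies above a point of $C\cap D$, then $u$ is a lower bound of $C$. Otherwise $v$ is one.

Every point of $D\cup U$ lies above a point of $U$. Hence a lower bound of $D$ in $D\cup U$ would yield one in $U$. □

**Example 2.4** Order the nonempty subsets of $\mathbb R^2$ by the relation $B\preccurlyeq^l B'\iff B'\subseteq B+\mathbb R^2_+$ used in [4, Sect. 6]. On subsets of the line $\Lambda=\{(s,-s):s\in\mathbb R\}$ this is reverse inclusion. Let $D$ consist of the nonempty finite subsets of $\Lambda$, and let $U$ consist of the sets $\Lambda\setminus\{y\}$ with $y\in\Lambda$. A chain of finite sets has countable union, so Lemma 2.3 applies. In set optimization, therefore, the two notions already differ with two criteria.

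## 3 Characterizing order-completeness

Let $X$ be a topological space. Following [4, Definition 5.5], a map $f:X\to E$ is *decreasingly lower bounded* if, whenever a net $(x_i)$ converges to $x$ and $(f(x_i))$ is decreasing, we have $f(x)\preccurlyeq f(x_i)$ for all $i$. No structure on $E$ other than $\preccurlyeq$ is needed in the next theorem.

**Theorem 3.1** *The following assertions are equivalent:*

(a) *$A$ is order-complete;*

(b) *$A=f(X)$ for some compact Hausdorff space $X$ and some decreasingly lower bounded map $f:X\to E$.*

*Proof* (b) ⟹ (a): This is [4, Theorem 5.8(a)].

(a) ⟹ (b): Let $M$ contain exactly one point of each $\sim$-class of $\operatorname{Min}A$. By the domination property, $M$ minorizes $A$. Fix a well-ordering of $M$ and a point $m_0\in M$.

Let $X$ be the Čech–Stone compactification of the discrete set $A$. Its points are the ultrafilters on $A$, and $A$ is identified with the open set of principal ultrafilters. For $m\in M$ the set

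$$W_m=\{x\in X: A\cap S_m\in x\}$$

is open and closed. Put $f(a)=a$ for $a\in A$. For $x\in X\setminus A$, let $f(x)$ be the first $m\in M$ with $x\in W_m$, and let $f(x)=m_0$ if there is no such $m$. Then $f(X)=A$.

We claim that $X_m=\{x\in X:f(x)\sim m\}$ is closed for every $m\in M$. The set $X_m\setminus A$ is obtained from $W_m$ by removing $A$ and all earlier sets $W_{m'}$, and by adding $X\setminus(A\cup\bigcup_{m'\in M}W_{m'})$ when $m=m_0$. Hence it is closed. Now let $x\notin A$ lie in the closure of $X_m\cap A$. Then $\{a\in A:a\sim m\}\in x$. So $x\in W_{m'}$ if and only if $m'\preccurlyeq m$, that is, if and only if $m'=m$. Thus $f(x)=m$, and the claim follows.

Suppose that $x_i\to x$ and that $(f(x_i))$ is decreasing. If some $f(x_i)$ equals a point $m\in M$, the net is eventually in $X_m$, because $m$ is efficient. Then $f(x)\sim m$, so $f(x)$ is a lower bound of $(f(x_i))$.

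Otherwise $x_i=f(x_i)\in A$ for all $i$, and every member of the ultrafilter $x$ eventually contains $x_i$. If $x\in A$, the net is eventually equal to $x$ and we are done. Let $x\notin A$. By (a), the net has a lower bound in $A$, and hence a lower bound $m\in M$. The set $A\setminus S_m$ contains no $x_i$, so $x\in W_m$. By the definition of $f$ we then have $x\in W_{f(x)}$. Therefore $f(x)\preccurlyeq x_i$ eventually, and so for all $i$. □

## 4 Chains and nets: the case of arbitrary convex cones

The first implication below is elementary and may be folklore. The main point is that nothing of the kind holds for all cones in any infinite dimensional space.

**Theorem 4.1** *For a vector space $E$, the following assertions are equivalent:*

(a) *$E$ is finite dimensional;*

(b) *for every convex cone in $E$, each directed set is minorized by a countable subset of itself;*

(c) *for every pointed convex cone in $E$, each order-totally-complete set is order-complete.*

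*In that case the three notions of Definition 2.1 coincide for every convex cone in $E$.*

*Proof* (a) ⟹ (b): Let $D$ be directed. Choose $d_0\in D$ so that the affine hull $V$ of $D\cap L_{d_0}$ has least dimension, and let $Q$ be a countable dense subset of $V$. For each $q\in Q$ with $D\cap L_q\ne\emptyset$, pick $b_q\in D\cap L_q$.

Let $d\in D\cap L_{d_0}$. The affine hull of $D\cap L_d$ is again $V$, so the convex hull of $D\cap L_d$ contains some $q\in Q$. Since $L_d$ is convex, $q\preccurlyeq d$. Moreover, $q$ is a convex combination of finitely many points of $D$, so it lies above any common lower bound of these points in $D$. Thus $b_q$ is defined and $b_q\preccurlyeq d$. As $D\cap L_{d_0}$ minorizes $D$, so do the points $b_q$.

(b) ⟹ (c): By (b), every directed set is minorized by a decreasing sequence of its own points. This gives (c) and also the last assertion.

(c) ⟹ (a): An infinite dimensional space contains a copy of $\mathbb R[s]\times\mathbb R$, where $\mathbb R[s]$ is the space of polynomials. It suffices to work in this subspace. The set

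$$K=\{(p,c):p>0\text{ on }[0,1],\ c\in\mathbb R\}\cup\{(p,0):p\ge0\text{ on }[0,1]\}\tag{1}$$

is a pointed convex cone. For finite $F\subseteq[0,1]$ and $t\in[0,1]$, put

$$d_F=\Big(\prod_{a\in F}(s-a)^2,\ 0\Big),\qquad u_t=\big(-(s-t)^2,\ 1\big).$$

Comparing zeros, and using $(s-a)^2\le1$ on $[0,1]$, we obtain

$$d_G\preccurlyeq d_F\iff F\subseteq G,\qquad u_t\preccurlyeq d_F\iff t\notin F.$$

The points $u_t$ are pairwise incomparable, since $(s-t)^2-(s-t')^2$ changes sign on $[0,1]$ when $t\neq t'$. A chain of finite sets cannot cover $[0,1]$. Hence Lemma 2.3 applies and (c) fails. □

## 5 Chains and nets: the case of closed cones

For a closed cone the question can be settled for each ordering separately.

**Theorem 5.1** *Let $E$ be a locally convex space ordered by a closed convex cone $K$. The following assertions are equivalent:*

(a) *every order-totally-complete subset of $E$ is order-complete;*

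(b) *every sequentially order-complete subset of $E$ is order-complete;*

(c) *$E$ is order-Lindelöf.*

*Proof* (c) ⟹ (b): Let $A$ be sequentially order-complete and let $D\subseteq A$ be directed. Take a countable $B\subseteq D$ with the same lower bounds as $D$, and a decreasing sequence in $D$ which minorizes $B$. A lower bound of this sequence in $A$ is a lower bound of $D$.

(b) ⟹ (a): This is clear.

(a) ⟹ (c): Suppose that $D$ is directed and that no countable subset of $D$ has the same lower bounds as $D$. We shall perturb a part of $D$, together with a family of partial lower bounds, until Lemma 2.3 applies.

*Step 1: reduction to $\omega_1$.* Every countable subset of $D$ lies in a countable directed subset of $D$. So we can choose recursively, for $\alpha<\omega_1$, countable directed sets $D_\alpha\subseteq D$ and points $u_\alpha\in E$, $d_\alpha\in D$ such that

$$D_\beta\cup\{d_\beta\}\subseteq D_\alpha\ \ (\beta<\alpha),\qquad u_\alpha\text{ is a lower bound of }D_\alpha,\qquad u_\alpha\not\preccurlyeq d_\alpha .$$

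The set $D'=\bigcup_\alpha D_\alpha$ is directed, and each of its countable subsets lies in some $D_\alpha$. By induction on $|F|$, choose for every finite $F\subseteq\omega_1$ a point $b_F\in D'$ lying below all $b_G$ with $G\subsetneq F$ and below all $d_\alpha$ with $\alpha\in F$.

*Step 2: two monotone functionals.* Let $K^+$ be the set of continuous linear functionals which are nonnegative on $K$. By the Hahn–Banach theorem, $x\in K$ if and only if $\ell(x)\ge0$ for all $\ell\in K^+$. We claim that some $\ell_1,\ell_2\in K^+$ are linearly independent on $K$.

If not, there is $\ell_0\in K^+$ such that every $\ell\in K^+$ is a nonnegative multiple of $\ell_0$ on $K-K$. Since $D$ is directed, $D-D\subseteq K-K$. Hence, for $d,d'\in D$, the inequality $\ell_0(d)\le\ell_0(d')$ implies $d\preccurlyeq d'$. Every subset of $\mathbb R$ is minorized by a countable subset of itself, so the same is true of $D$. This contradicts the choice of $D$.

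The map $T=(\ell_1,\ell_2)$ is monotone into $(\mathbb R^2,\mathbb R^2_+)$. Fix $k_1,k_2,e\in K$ such that $Tk_1,Tk_2$ are linearly independent and $\ell_1(e)=1$.

*Step 3: incomparable lower bounds.* Since $L_{d_\alpha}$ is closed, there is $\varepsilon_\alpha>0$ such that

$$P_\alpha=\{u_\alpha-sk_1-tk_2:\ 0<s,t<\varepsilon_\alpha\}$$

does not meet $L_{d_\alpha}$. Each $T(P_\alpha)$ is a nonempty open subset of $\mathbb R^2$. As $\mathbb R^2$ has a countable base of discs, a single open disc is contained in $T(P_\alpha)$ for all $\alpha$ in an uncountable set $J$.

Take a nondegenerate segment of slope $-1$ in this disc. For $\alpha\in J$ choose $v_\alpha\in P_\alpha$ so that the points $Tv_\alpha$ are distinct and lie on the segment. The $v_\alpha$ are then pairwise incomparable, and

$$v_\alpha\text{ is a lower bound of }D_\alpha,\qquad v_\alpha\not\preccurlyeq d_\alpha.\tag{2}$$

*Step 4: removal of long chains.* Enumerate the finite subsets of $\omega_1$ in type $\omega_1$. Avoiding countably many values at each stage, choose $t_F\in\,]2^{-|F|-1},2^{-|F|}[$ so that the points

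$$a_F=b_F+t_Fe$$

have pairwise distinct images under $\ell_1$. If $F\subsetneq G$, then $t_G<t_F$ and so $a_G\preccurlyeq a_F$. Thus the set $D''$ of all $a_F$ is directed.

Let $C\subseteq D''$ be a chain. The functional $\ell_1$ is monotone and injective on $C$, so it is an order isomorphism of $C$ onto a subset of $\mathbb R$. Hence countably many points $a_F\in C$ minorize $C$. The corresponding $b_F$ all lie in $D_\alpha$ for some $\alpha\in J$, and by (2), $v_\alpha$ is a lower bound of $C$.

Finally, suppose that some $v_\alpha$ is a lower bound of $D''$. Then $v_\alpha\preccurlyeq d_\alpha+t_Fe$ for every $F$ containing $\alpha$. Letting $|F|\to\infty$ gives $v_\alpha\preccurlyeq d_\alpha$, contrary to (2). Lemma 2.3, applied to $D''$ and $\{v_\alpha:\alpha\in J\}$, shows that (a) fails. □

In Banach lattices, condition (c) takes a concrete form. The next result parallels the classical description of the countable sup property by order bounded disjoint systems [9]. The difference is that our directed sets need not be order bounded.

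**Theorem 5.2** *For a Banach lattice $E$, the following assertions are equivalent:*

(a) *every order-totally-complete subset of $E$ is order-complete;*

(b) *every family of pairwise disjoint nonzero positive elements, all of whose countable subfamilies are bounded above, is countable.*

*Proof* We use Theorem 5.1 and, changing signs, work with upward directed sets and upper bounds.

(a) ⟹ (b): Let $(x_i)_{i\in I}$ violate (b), and let $D$ be the set of its finite suprema. A countable set $B\subseteq D$ involves only a countable set $I_0$ of indices. Take an upper bound $u\ge0$ of $\{x_i:i\in I_0\}$ and put $x=x_j$ for some $j\notin I_0$. For $i\in I_0$ and $n\in\mathbb N$,

$$(u-nx)^+\ge(x_i-nx)^+=x_i,$$

so $(u-nx)^+$ is an upper bound of $B$.

If $(u-nx)^+\ge x$, then $(u-nx)^-$ is disjoint from $x$ and is at most $nx$. It is therefore zero, that is, $nx\le u$. This fails for large $n$. So $B$ has an upper bound which does not bound $D$, and $E$ is not order-Lindelöf.

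(b) ⟹ (a): Let $D$ be upward directed. We seek a countable subset with the same upper bounds. We may assume that all countable subsets of $D$ are bounded above. Passing to a tail and translating, we may also assume that $D$ consists of positive elements.

Given $z\in E$, take a maximal disjoint family of nonzero positive elements, each lying below $(d-z)^+$ for some $d\in D$. By (b) it is countable. Choosing one such $d$ for each member, we obtain a countable set $B_z\subseteq D$. By maximality, every $y\ge0$ satisfies

$$y\wedge(b-z)^+=0\ \ \forall\, b\in B_z\quad\Longrightarrow\quad y\wedge(d-z)^+=0\ \ \forall\, d\in D.\tag{3}$$

In countably many steps we construct a nonempty countable set $B\subseteq D$ which contains $B_{qb}$ for all $b\in B$ and $q\in\mathbb Q$.

Let $u$ be an upper bound of $B$, and suppose that $w=(d-u)^+\neq0$ for some $d\in D$. Since $w\le d$, (3) with $z=0$ gives $b\in B$ with $w\wedge b\ne0$. By Kakutani's theorem [14], the ideal generated by $d+u$ is lattice isomorphic to the space of continuous functions on a compact space. At some point of that space we have $u<d$ and $b>0$, and hence $u<qb<d$ for some rational $q$. Thus $y=(qb-u)^+$ is not disjoint from $(d-qb)^+$. By (3), it is not disjoint from $(b'-qb)^+$ for some $b'\in B$. This is impossible, since $(b'-qb)^+\le(u-qb)^+$. □

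Condition (b) holds in all spaces $L^p(\mu)$, $1\le p<\infty$, because their order bounded disjoint sequences tend to zero. For a compact Hausdorff space $\Omega$, it holds in $C(\Omega)$ if and only if every disjoint family of nonempty open subsets of $\Omega$ is countable.

We now let the cone vary. Recall that a *biorthogonal system* in a Banach space $E$ is a family of pairs $(x_i,\varphi_i)\in E\times E^*$ with $\varphi_i(x_j)=\delta_{ij}$.

**Theorem 5.3** *Let $E$ be a Banach space.*

(a) *If $E$ is hereditarily Lindelöf in its weak topology, in particular if $E$ is separable, then the three notions of Definition 2.1 coincide for every closed convex cone in $E$.*

(b) *If $E$ has an uncountable biorthogonal system, then there is a closed pointed convex cone with nonempty interior for which some order-totally-complete set is not order-complete.*

*Proof* (a): The sets $E\setminus L_x$ are weakly open, so any union of them is the union of a countable subfamily. Hence $E$ is order-Lindelöf and Theorem 5.1 applies.

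(b): Set aside one pair $(e,e^*)$ of the system and write $E=\mathbb Re\oplus H$ with $H=\ker e^*$. The other pairs give an uncountable biorthogonal system in $H$. We first find a bounded family $(\varphi_\alpha)_{\alpha<\omega_1}$ in $H^*$ and a continuous seminorm $p$ on $H$ such that:

(i) if $p(z)=0$ and $\varphi_\alpha(z)=0$ for all $\alpha$, then $z=0$;

(ii) for all $\alpha$ and $\varepsilon>0$ there is $z\in H$ with $p(z)<\varepsilon$ and $\varphi_\beta(z)=\delta_{\alpha\beta}$ for all $\beta$.

Suppose first that a sequence $(\psi_n)$ in the unit ball of $H^*$ separates the points of $H$. Then $p(z)=\sum_n2^{-n}|\psi_n(z)|$ is a norm for which $H$ is separable. Normalize the system $(x_i,\varphi_i)_{i\in I}$ in $H$ so that $\|\varphi_i\|=1$. Choose a countable $I_0\subseteq I$ such that $\{x_i:i\in I_0\}$ is $p$-dense in $\{x_i:i\in I\}$, and identify $\omega_1$ with a subset of $I\setminus I_0$. Then (i) is clear, and (ii) holds with $z=x_\alpha-x_i$ for a suitable $i\in I_0$.

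If no sequence of functionals separates the points of $H$, we use Mazur's construction of a transfinite basic sequence (see [6]). Recursively, let $N_\alpha$ be the closed span of $\{x_\beta:\beta<\alpha\}$. Take a countable subset $\Psi_\alpha$ of the unit ball of $H^*$ which contains the earlier sets $\Psi_\beta$ and satisfies $\|z\|=\sup_{\psi\in\Psi_\alpha}\psi(z)$ on $N_\alpha$. Then choose a unit vector $x_\alpha$ annihilated by $\Psi_\alpha$.

The truncations $\pi_\alpha(\sum c_\beta x_\beta)=\sum_{\beta<\alpha}c_\beta x_\beta$ have norm at most one, so they extend to the closed subspace $N=\bigcup_\alpha N_\alpha$. We have $\pi_{\alpha+1}z-\pi_\alpha z=\varphi_\alpha(z)x_\alpha$ with $\|\varphi_\alpha\|\le2$. By density of the finite sums, $\alpha\mapsto\pi_\alpha z$ is continuous at limit ordinals. So if $z\in N$ is annihilated by all $\varphi_\alpha$, induction gives $\pi_\alpha z=0$ for all $\alpha$, and hence $z=0$. Extend the $\varphi_\alpha$ to $H$ with the same norms and put $p=\operatorname{dist}(\cdot,N)$. Again (i) and (ii) hold.

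In either case, define

$$K=\{te+z:\ t\in\mathbb R,\ z\in H,\ p(z)\le t,\ \varphi_\alpha(z)\ge-t\ \ \forall\,\alpha<\omega_1\}.$$

This is a closed convex cone with $e$ in its interior, and it is pointed by (i). For finite $F\subseteq\omega_1$ put $t_F=2^{-|F|}$. By (ii) there are $z_F,w_\alpha\in H$ such that, for all $\beta$,

$$\varphi_\beta(z_F)=-\mathbf 1_F(\beta),\quad p(z_F)\le t_F/4,\qquad \varphi_\beta(w_\alpha)=2\delta_{\alpha\beta},\quad p(w_\alpha)\le1 .$$

Let $d_F=t_Fe+z_F$ and $u_\alpha=-2e+w_\alpha$. If $F\subsetneq G$, then $p(z_F-z_G)\le t_F/2\le t_F-t_G$ and $\varphi_\beta(z_F-z_G)\ge0$ for all $\beta$. So $d_G\preccurlyeq d_F$, and the points $d_F$ form a directed set $D$.

Next, $d_F-u_\alpha=(2+t_F)e+(z_F-w_\alpha)$ and $p(z_F-w_\alpha)\le2$. We have $\varphi_\beta(z_F-w_\alpha)\ge-2$ unless $\beta=\alpha\in F$, in which case the value is $-3<-(2+t_F)$. Thus $u_\alpha\preccurlyeq d_F$ if and only if $\alpha\notin F$. Every countable subset of $D$ therefore has a lower bound $u_\alpha$ which does not bound $D$. Theorem 5.1 completes the proof. □

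Part (b) applies, for instance, to every nonseparable Hilbert space. Closedness cannot be omitted in Part (a), since formula (1) and the example following it also make sense in the separable space $C[0,1]\times\mathbb R$.

**Corollary 5.4** *Consider the following statement: a Banach space is separable if and only if, for every closed convex cone in it, each order-totally-complete set is order-complete. This statement is true under Martin's Maximum and false under the Continuum Hypothesis.*

*Proof* Todorcevic [16] proved that, under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system. Under the Continuum Hypothesis, Kunen constructed a nonseparable Banach space which is hereditarily Lindelöf in its weak topology (see [11]). It remains to apply Theorem 5.3. □

We do not claim that the hypothesis of either part of Theorem 5.3 is necessary in ZFC.

## 6 Application to convex optimization problems

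Let $Z$ be a Banach space and let $E$ be a locally convex space ordered by a closed convex cone $K$. By a *convex problem on $Z$* we mean

$$(P)\qquad \operatorname{Min} f(x)\ \text{ subject to } x\in X,$$

where $X\subseteq Z$ is nonempty, closed and convex, and $f:Z\to E$ is continuous and $K$-convex. The latter means that $f(\theta x+(1-\theta)x')\preccurlyeq\theta f(x)+(1-\theta)f(x')$ for all $x,x'\in Z$ and $\theta\in[0,1]$.

The space $Z$ has Corson's *property (C)* [2] if a family of closed convex subsets of $Z$ has a common point whenever each of its countable subfamilies does. All separable and all reflexive spaces have this property. We use two results of Pol [13]:

- If a closed subspace $Y$ of $Z$ and the quotient $Z/Y$ have property (C), then so does $Z$.
- A Banach space $Y$ has property (C) if and only if, for every bounded $M\subseteq Y^*$, each point of the weak\* closure of $M$ lies in the weak\* closed convex hull of a countable subset of $M$.

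**Theorem 6.1** *For a Banach space $Z$, the following assertions are equivalent:*

(a) *$Z$ has property (C);*

(b) *for every convex problem on $Z$, if $f(X)$ is order-totally-complete then it is order-complete;*

(c) *the implication in* (b) *holds whenever $f$ is Lipschitz and $E$ is a space $\ell_\infty(\Gamma)$ with the pointwise order.*

*Proof* (a) ⟹ (b): Let $f(X)$ be order-totally-complete and let $D\subseteq f(X)$ be directed. The sets $X\cap f^{-1}(L_d)$, $d\in D$, are closed and convex. Any countably many of them intersect, because a countable subset of $D$ is minorized by a decreasing sequence in $D$. By (a) they have a common point $x$, and $f(x)$ is a lower bound of $D$.

(b) ⟹ (c): This is clear.

(c) ⟹ (a): Suppose that $Z$ fails property (C). Write $Z=Y\oplus\mathbb R^5$ with $Y$ closed. Then $Y$ also fails it.

*Step 1: a triangular system.* This step is a standard use of Pol's theorem; compare [5]. After a translation, we have a bounded set $M\subseteq Y^*$ whose weak\* closure contains $0$, while $0$ does not belong to the union $M'$ of the weak\* closed convex hulls of the countable subsets of $M$. The weak\* closed convex hull of a countable subset of $M'$ is a weak\* compact subset of $M'$.

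We choose $\varphi_\alpha\in M'$ and $w_\alpha\in Y$ recursively for $\alpha<\omega_1$. Let $\varphi_\alpha$ be a weak\* cluster point of a sequence in $M$ which tends to zero at each $w_\beta$, $\beta<\alpha$. Then obtain $w_\alpha$ by separating $0$ from the weak\* closed convex hull of $\{\varphi_\gamma:\gamma\le\alpha\}$. In this way

$$\varphi_\gamma(w_\alpha)\ge1\quad(\gamma\le\alpha),\qquad\varphi_\gamma(w_\alpha)=0\quad(\gamma>\alpha).\tag{4}$$

Passing to an uncountable subfamily and rescaling, we may assume that $\|w_\alpha\|\le1$ and $\|\varphi_\alpha\|\le R$ for all $\alpha$. Let $B$ be the closed unit ball of the closed span of the $w_\alpha$. By (4), each $y\in B$ satisfies $\varphi_\gamma(y)=0$ for all sufficiently large $\gamma<\omega_1$.

*Step 2: the problem.* Let $X$ be the set of points $x=(y,\lambda,r,q,t,s)\in B\times\mathbb R^5_+$ such that

$$\lambda\le3,\qquad q\le r\le1,\qquad t^2\le qs,\qquad(3-\lambda)^2\le rs .$$

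It is closed and convex, the last two constraints being second-order cone constraints. On $X$ we have

$$r=0\ \Longrightarrow\ \lambda=3,\qquad q=0\ \Longrightarrow\ t=0.\tag{5}$$

Let $g:Z\to\ell_\infty(\Gamma)$ have the coordinates $\lambda$, $-r$, $q$ and

$$h_\gamma(x)=\min\{\varphi_\gamma(y)+t,\ 1\}\quad(\gamma<\omega_1),$$

$$g_\psi(x)=\min\{\psi(y)+\lambda,\ 3\lambda-1\}\quad(\psi\in Y^*,\ \|\psi\|\le1).$$

These are concave and uniformly Lipschitz, so $f=-g$ defines a problem as in (c). We argue with $g$ and upper bounds. Note that on $X$ we have $g_\psi=-1$ when $\lambda=0$, and $g_\psi=\psi(y)+\lambda$ when $\lambda\ge1$.

*Step 3: $f(X)$ is not order-complete.* For $\alpha<\omega_1$ and $n\ge1$, the point $(w_\alpha,0,1/n,0,0,9n)$ belongs to $X$. There every $g_\psi$ equals $-1$, while $h_\gamma$ equals $1$ for $\gamma\le\alpha$ and $0$ for $\gamma>\alpha$. So the images of these points under $g$ form an upward directed set. If $g(x)$, $x\in X$, were an upper bound of this set, then $r=0$ and $h_\gamma(x)=1$ for all $\gamma$. But $r=0$ forces $q=t=0$, and then $h_\gamma(x)=0$ for large $\gamma$.

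*Step 4: $f(X)$ is order-totally-complete.* Write a nonempty chain in $g(X)$ as an increasing net $(g(x_i))$ over a totally ordered index set, with $x_i=(y_i,\lambda_i,r_i,q_i,t_i,s_i)\in X$. Then $\lambda_i\uparrow\bar\lambda$, $r_i\downarrow\bar r$ and $q_i\uparrow\bar q\le\bar r$.

If $\bar\lambda>1$, then for large $i$ and all $j\ge i$ the coordinates $g_\psi$ give the Bishop–Phelps inequality $\|y_j-y_i\|\le\lambda_j-\lambda_i$. So $(y_i)$ converges to some $\bar y\in B$, and

$$g_\psi(x_i)\le\psi(\bar y)+3\quad\text{for all } i\text{ and }\psi.\tag{6}$$

If $\bar\lambda\le1$, then $g_\psi(x_i)\le2$, so (6) holds for every $\bar y\in B$. We distinguish three cases.

Suppose that $\bar r>0$, and take $\bar y\in B$ satisfying (6). The point $\bar x=(\bar y,3,\bar r,\bar r,R+1,(R+1)^2/\bar r)$ lies in $X$, and $h_\gamma(\bar x)=1$ for all $\gamma$. Hence $g(\bar x)$ bounds the chain.

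Suppose that $\bar r=0$ and $\bar\lambda>1$. Then $q_i=t_i=0$ for all $i$. Take $\bar x=(\bar y,3,0,0,0,0)\in X$ with $\bar y=\lim y_i$. We have $h_\gamma(\bar x)=\lim_ih_\gamma(x_i)=\sup_ih_\gamma(x_i)$, so $g(\bar x)$ bounds the chain.

Suppose that $\bar r=0$ and $\bar\lambda\le1$. Again $q_i=t_i=0$, and now $r_i>0$ for all $i$ by (5). So any sequence $(i_n)$ with $r_{i_n}\to0$ is cofinal. Choose $\alpha$ such that $\varphi_\gamma(y_{i_n})=0$ for all $n$ and all $\gamma>\alpha$, and take $\bar x=(w_\alpha,3,0,0,0,0)\in X$. By (4), $h_\gamma(x_{i_n})\le h_\gamma(\bar x)$ for all $n$ and $\gamma$. Together with (6), this shows that $g(\bar x)$ bounds the chain.

Steps 3 and 4 contradict (c). □

Thus, although a nonseparable Hilbert space carries closed cones for which the two completeness notions differ, they never differ on the image of a convex problem posed on such a space.
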